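# Link removal reveals optimally synchronizing subnetworks in dense networks rich in cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is optimal for synchronization when all its nontrivial Laplacian eigenvalues take one value $k$. With $n$ nodes and unit link strengths, it then has exactly $k(n-1)$ links. Any strongly connected network becomes optimal when pruned to a spanning tree, but this leaves $k=1$. Here we determine how many links can be guaranteed to survive in dense networks. Suppose that links have positive density across every directed cut and that closed walks of every length $j\ge3$ have positive density. We show that removing directed links, with no reweighting or rewiring, then produces an exactly optimal spanning subnetwork for every integer $k$ between a constant and $cn/\log\log n$. The order $n/\log\log n$ is best possible under these assumptions. No length can be omitted from the cycle condition: a missing odd length forces $k=O(1)$, and a missing even length forces $k=O(n^{4/5})$.

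---

Engineers and organisms rarely build a network of oscillators from nothing. The available connections are given, their strengths are limited, and the simplest intervention is to switch some of them off. Nishikawa and Motter [1] showed that this can help. They found that the networks with the best synchronization properties have a quantized number of links, and that deleting links can therefore turn a suboptimal network into an optimal one. This raises a question that the quantization does not answer. Which networks contain an optimal subnetwork, and how many links can it retain?

The general answer available so far is to keep a directed spanning tree [2, 3]. In a dense network this discards all but a fraction $O(1/n)$ of the links and reduces the nontrivial eigenvalues to $1$. Denser optimal networks can be grown from a complete core [1]. In a random network with fixed link probability $p<1$, however, complete cores have only $O(\log n)$ nodes. Later work has constructed networks with the spectrum predicted in ref. 1 for every number of nodes and links [4], designed networks for fast consensus [5], and studied the construction and sensitivity of optimal networks [6, 7]. There the designer may connect any pair of nodes. For a prescribed topology, the closest results we know tune real weights [8] or select links by eigenvalue perturbation [9, 10]. Exact optimality by removal alone asks for something different: the solution of $n-1$ polynomial equations in binary unknowns.

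Here we show that, in dense and well-connected networks, these equations can be solved whenever closed walks of all lengths $3,4,5,\dots$ are abundant. A fraction of order $1/\log\log n$ of the links can then be kept. We also show that each of these lengths is needed and that the fraction cannot be improved in general.

## Results

**Optimal subnetworks.** A network is a matrix $A\in\{0,1\}^{n\times n}$ with zero diagonal, where $A_{ij}=1$ if node $i$ receives a link from node $j$. An undirected edge counts as two links, which can be removed separately. The Laplacian is $L=\operatorname{diag}(d_i)-A$, with $d_i=\sum_jA_{ij}$. For identical units with coupling strength $\bar\varepsilon$ per link, the condition for stable synchronization is $\Lambda(\bar\varepsilon\lambda_i)<0$ for the nontrivial eigenvalues $\lambda_2,\dots,\lambda_n$ of $L$, where $\Lambda$ is the master stability function [11, 2]. The network is *optimal with eigenvalue $k$* if

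$$\lambda_2=\dots=\lambda_n=k>0. \tag{1}$$

Then $k$ is an integer, $k\le n$, and there are $k(n-1)$ links [1]. Such a network attains a given stability exponent with links $k$ times weaker than a tree requires. For a general number of links $m$, the synchronization landscape predicted in ref. 1 corresponds to the spectrum

$$0,\ \underbrace{k,\dots,k}_{(k+1)(n-1)-m},\ \underbrace{k+1,\dots,k+1}_{m-k(n-1)},\qquad k=\Big\lfloor\frac m{n-1}\Big\rfloor . \tag{2}$$

We write $k^*(G)$ for the largest eigenvalue of an optimal spanning subnetwork of $G$, with $k^*(G)=0$ if there is none.

**Optimality by link removal.** Call $G$ *$\delta$-connected* if every set $S$ of nodes sends at least $\delta|S|(n-|S|)$ links to its complement. Call it *$\delta$-cyclic* if $\operatorname{tr}A^j\ge(\delta n)^j$ for every $j\ge3$. Neither condition requires reciprocal links.

**Theorem 1.** *For every $\delta>0$ there are $c,C,n_0>0$ with the following property. Let $G$ be a $\delta$-connected, $\delta$-cyclic network with $n\ge n_0$ nodes. For every integer $m$ with*

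$$Cn\le m\le \frac{cn^2}{\log\log n},$$

*$G$ has a spanning subnetwork with $m$ links and Laplacian spectrum (2). In particular, $k^*(G)=\Omega(n/\log\log n)$.*

Each such network therefore contains this whole range of the landscape, including every cusp in it.

**Necessity of every cycle length.** Connectivity alone is far from sufficient.

**Theorem 2.** *For each $j\ge3$ there is $C_j$ such that every network with $n$ nodes and no closed walk of length $j$ satisfies $k^*\le C_j$ if $j$ is odd, and $k^*\le C_jn^{4/5}$ if $j$ is even.*

**Corollary 1.** *Let $G$ be undirected, with $\lambda_2\ge\delta n$ and $n$ large in terms of $\delta$. If $G$ has at least $\delta n^3$ triangles, then $k^*(G)\ge c(\delta)\,n/\log\log n$. If $G$ has no triangle, then $k^*(G)$ is bounded by an absolute constant.*

**Sharpness of the iterated logarithm.** The loss in Theorem 1 is a property of optimal networks themselves.

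**Theorem 3.** *Suppose that the nodes of $G$ fall into $b$ blocks, that no link lies inside a block, and that all links between any two blocks have the same direction. Then $k^*(G)\le C(b)\,n/\log\log n$ for large $n$.*

The three theorems apply together to block models. Fix $p\in(0,1]$ and a strongly connected digraph $\Pi$, with loops allowed. Replace its vertices by blocks whose sizes differ by at most one, and include each link allowed by $\Pi$ independently with probability $p$.

**Corollary 2.** *The following hold with probability tending to one. If $\Pi$ has closed walks of every length $j\ge3$, then $k^*=\Omega(n/\log\log n)$. If, in addition, $\Pi$ has no loop and no reciprocal pair, then $k^*=\Theta(n/\log\log n)$. If some length $j\ge 3$ is missing, then $k^*=O(n^{4/5})$.*

The first case includes the directed Erdős–Rényi network. The second includes five blocks with links from block $i$ to blocks $i+1$ and $i+2$ modulo 5. This example shows that the upper limit in Theorem 1 has the right order.

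**Compensatory structure of the subnetworks.** An optimal network without reciprocal links must satisfy $\sum_i(k-d_i)^2=k^2$, so its in-degrees have to be uneven. We concentrate the unevenness on about $\log k$ special nodes. Each of them tends to create an eigenvalue of its own, and the rest of the network must cancel it.

A single node supplies only a fraction $1/k$ of another node's input. Its signal must therefore be carried for about $\log k$ steps, during which it decays more slowly than the mode to be cancelled. We encode the signal so that step $d$ needs about $k/d$ nodes. The harmonic sum gives a core of about $k\log\log k$ nodes. We design this core as a small integer matrix (Supporting Information, Sections 1 and 2) and then realize it inside $G$ without creating further eigenvalues (Sections 3 and 4). Theorems 2 and 3 are proved in Sections 5 and 6.

## Conclusions

Exact optimality does not require freedom to design the network. In dense, well-connected networks with abundant cycles it can be reached by removal alone, at an unavoidable worst-case cost of a factor $\log\log n$ in the number of links. The obstacles we identify are missing cycle lengths, which are invisible to degrees and cuts.

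These results concern the spectral notion of optimality in Eq. 1. They do not bound transient growth or sensitivity to perturbations [6, 7]. The subnetworks are directed even when $G$ is not, and the constants in Theorem 1 come from the regularity lemma and are not practical. We leave open which dense networks have $k^*=\Theta(n)$, and what happens in sparse networks.

## Materials and Methods

**Determinant formulation.** For any matrix we draw an arrow $i\to j$ when entry $(i,j)$ is nonzero, and we count a nonnegative integer entry as that many arrows. In a network, arrows thus point from receiver to sender. The hypotheses of our theorems are unchanged by this reversal. The *width* of a set of nonnegative columns is the sum of their largest entries.

Put $B=kI-L=Y+A$, where $Y=\operatorname{diag}(y_i)$ and $y_i=k-d_i$. Eq. 1 is equivalent to

$$\det(I-tB)=1-kt, \tag{3}$$

and also to $\operatorname{tr}B^j=k^j$ for all $j\ge1$. We use two elementary reductions.

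- If a matrix $M$ is nilpotent modulo an invariant subspace, then $\det(I-tM)$ can be computed on that subspace.
- Suppose that the states outside a set $S$ span no cycles except loops, of weights $y_v$. Taking a Schur complement gives $\det(I-tM)=\prod_v(1-y_vt)\,\det(I-N(t))$. Here $N(t)$ is the generating matrix of walks between states of $S$ with no intermediate visit to $S$.

**Tools from earlier work.** The second reduction is the polynomial-matrix method that Kim, Ormes, and Roush [12] used for the inverse spectral problem of Boyle and Handelman [13]. Section 2 also uses Kraft trees and the elimination method from the theory of codes [14]. The nested partitions of Section 3 are a form of state splitting [15]. We quote the following results.

*Extension lemma* (Boyle [16]). Let $X$ be a subshift and $X'$ a mixing shift of finite type. Suppose that the period of each periodic point of $X$ is divisible by the period of some periodic point of $X'$. Then every sliding block code from a subshift of $X$ to $X'$ extends to $X$.

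*Directed regularity lemma* [17]. For each $\varepsilon>0$, every large digraph has an equitable partition into $N$ parts, $1/\varepsilon\le N\le N(\varepsilon)$, in which all but $\varepsilon N^2$ ordered pairs of distinct parts are $\varepsilon$-regular. This means that passing to subsets of relative size at least $\varepsilon$ changes the density of arrows by at most $\varepsilon$.

*Bounded differences* [18]. If a function of a uniform permutation of $N$ objects changes by at most $a$ under a transposition, then it deviates from its mean by more than $x$ with probability at most $2e^{-cx^2/(a^2N)}$.

*Determinant bounds* [19]. With $\|\cdot\|_q$ denoting Schatten norms, $|\det(I-X)|\le e^{\|X\|_1}$ and $|\det(I-X)e^{\operatorname{tr}X}|\le e^{\|X\|_2^2/2}$.

**Verification of the corollaries.** In an undirected network, a cut has at least $\lambda_2|S|(n-|S|)/n$ edges. If there are $\delta n^3$ triangles, then at least $\delta n$ nodes have $\delta n^2$ edges in their neighborhoods. Each such neighborhood contains a subgraph of minimum degree at least $\delta n$. Walks in these subgraphs, closed through the central node, give $\operatorname{tr}A^j\ge(\delta n)^j$. Corollary 1 now follows from Theorems 1 and 2.

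In a block model, with high probability, every node has $\Omega(n)$ neighbors in each adjacent block. Likewise, any two nodes are joined by $\Omega(n)$ two-step walks through each intermediate block allowed by $\Pi$. A closed walk of length $j\ge3$ in $\Pi$ therefore yields at least $(cn)^j$ closed walks.

If all these lengths occur, then $\Pi$ is primitive, so any two nodes are joined by $\Omega(n^{\ell-1})$ walks of some fixed length $\ell$. An arrow lies on at most $\ell n^{\ell-1}$ such walks, so every cut has $\Omega(|S|(n-|S|))$ arrows in each direction. Theorems 1–3 give Corollary 2.

# Supporting Information

## 1. Carrying a signal with few nodes

In Sections 1 and 2, $k$ is large and

$$\rho=\lfloor(\log_2k)/24\rfloor,\qquad J=3\rho,\qquad \kappa=2\lfloor k/80\rfloor .$$

Given a matrix $W$ and a function $\varphi$ on its states, the *response* of a row vector $\nu$ is $\sum_{j\ge0}(\nu W^j\varphi)t^j$. The response of a state is that of its indicator vector.

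**Lemma 1.** *Fix $C_0\ge1$. For large $k$ there is an integer $d_1=\Theta(\log J)$ with the following property. Take at most $3J$ integer monomials $zt^d$, with $0\le d\le J$ and*

$$|z|\le\begin{cases}k^{d+1/2},&d<d_1,\\ k^{d+4}(C_0/\sqrt d)^d,&d\ge d_1.\end{cases}\tag{S1}$$

*Then there are a nonnegative integer matrix $W$ on a set $\Xi$ of $O(J^4)$ states, a state $o$, and an integer function $\varphi$ with $|\varphi|\le\kappa k^2$, such that:*

*(a) $W$ has row sums $\kappa$ and width $O(k\log J)$, and some power of $W$ has identical rows;*

*(b) $o$ has response zero;*

*(c) each monomial is the response of a nonnegative integer vector, and the entries of all these vectors total at most $\kappa$.*

*Proof.* Put $\Gamma=3200C_0^2$. Let $T=2^\ell$ be the least power of two exceeding $10^3\Gamma\ln J$, and put $d_1=2T$. Let $D$ be a power of two in $(J,2J]$. Choose distinct nontrivial characters $\chi_1,\dots,\chi_J$ of the binary vector space with $D$ elements. Set

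$$\mu=\lfloor\kappa/(4D)\rfloor,\qquad b_h=\lfloor\Gamma k/(h+T)\rfloor\quad(0\le h\le J).$$

*The matrix.* Use the $T$ binary words of length $\ell$ as labels. A label has two successors, obtained by deleting its first digit and appending a digit. A de Bruijn cycle gives a $T$-periodic sequence $(\alpha_i)$ running through all labels, with $\alpha_{i-1}$ a successor of $\alpha_i$.

The *group* of a label $\alpha$ consists of a neutral state, the $D$ states $(\alpha,x)$ with $x$ in the binary vector space, and two states $h^\pm$ for each $h\in[0,J]$ with $\alpha_{2h}=\alpha$. The *standard distribution* on a group has total $\kappa/2$. It puts $\mu$ on each $(\alpha,x)$, $b_h$ on each $h^\pm$, and the remainder on the neutral state. The remainder is nonnegative because the indices $h$ in a group lie in one residue class modulo $T/2$, so that

$$\sum 2b_h\le 4\Gamma k\ln(J+2)/T\le\kappa/4 .$$

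Each row of $W$ consists of the standard distributions on the two successor groups, with the following changes for $1\le h\le J$:

$$W\big(h^\pm,(\alpha_{2h-1},x)\big)=\mu\,(1\pm\chi_h(x)),\qquad W\big((\alpha_{2h-1},x),(h-1)^\pm\big)=b_{h-1}(1\pm\chi_h(x)).$$

These changes preserve the total sent to each group.

Let $\varphi_{2h}$ equal $\pm1$ at $h^\pm$. Let $\varphi_{2h-1}$ equal $\chi_h(x)$ at $(\alpha_{2h-1},x)$. Both vanish elsewhere. Orthogonality of characters gives

$$W\varphi_{2h-2}=2b_{h-1}\varphi_{2h-1},\qquad W\varphi_{2h-1}=\mu D\,\varphi_{2h},\qquad W\varphi_{2J}=0 .$$

For any $f$, the function $Wf$ is a combination of the $\varphi_i$ plus a function of the label. The matrix $W^\ell$ sends functions of the label to constants. Hence a power of $W$ has identical rows. Each group has width at most $\kappa$.

*The responses.* Take $\varphi=\kappa k^2\varphi_0$, and let $o$ be any neutral state. Then $o$ has response zero, and $h^\pm$ has response $\pm\gamma_ht^{2h}$, where

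$$\gamma_h=\kappa k^2\prod_{i<h}2b_i\mu D .$$

Add two states with $\varphi=\pm1$ whose $\kappa$ arrows all go to $o$. They have responses $\pm1$.

Put $k_1=\lfloor k/J^5\rfloor$. Suppose that a state has response $R$ and that $0\le z<k_1^j$. Writing $z$ in base $k_1$ expresses it as a sum of $j$ products, each of $j$ integers in $[0,k_1]$. For each product, add a chain of $j-1$ states leading to the given state. Use the first factor as the weight at the start of the chain and the others as multiplicities along it. The new states have $\varphi=0$ and send their remaining arrows to $o$. We obtain a vector of total at most $jk_1$ with response $zt^{j-1}R$. Call this *scaling with $j$ digits*.

If $d<d_1$, then $|z|\le k^{d+1/2}<k_1^{d+1}$. We obtain $zt^d$ by scaling the response $\pm1$ with $d+1$ digits.

If $d\ge d_1$, put $h=\lfloor d/2\rfloor$. The ratios $\gamma_{i+1}/\gamma_i$ are positive integers at most $k^2$. We can therefore write

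$$|z|=z_*+\sum_{i\le h}z_i\gamma_i,\qquad 0\le z_*<k^3,\qquad 0\le z_i<k^2\ \ (i<h),\qquad 0\le z_h\le|z|/\gamma_h .$$

Since $h+T\le d$ and $\mu D\ge k/200$, we have $\gamma_h\ge (k^3/50)(4C_0k/\sqrt d)^{2h}$. Together with Eq. S1 and $2^d\ge J^{1000}$, this gives

$$z_h\le2^{-d}k^{d+1-2h}<k_1^{d+1-2h}.$$

Also $z_*<k_1^{d+1}$, and $z_i<k_1^3\le k_1^{d+1-2i}$ for $i<h$. Scale $\pm1$ by $z_*$ with $d+1$ digits, and scale $\pm\gamma_it^{2i}$ by $z_i$ with $d+1-2i$ digits, using the sign of $z$ throughout. The sum of these responses is $zt^d$.

For all monomials together, we have added $O(J^4)$ states, and the vectors have total $O(J^3k_1)\le\kappa$. Outside the column of $o$, the new entries are at most $k_1$, so the width is $O(Tk+J^4k_1)=O(k\log J)$. The added states lie on no cycle, so a power of $W$ still has identical rows. ∎

## 2. Integer templates with a single nonzero eigenvalue

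**Lemma 2.** *Fix $w\ge4$. For every large $k$ there is an integer matrix $M$ on $(\log k)^{O(1)}$ states, with row sums $k$ and $\det(I-tM)=1-kt$. Its states are either ordinary or special, and they satisfy the following conditions.*

*(a) Off-diagonal entries are nonnegative. Diagonal entries vanish at ordinary states. The ordinary columns have width $O(k\log\log k)$.*

*(b) A set $H$ of ordinary states meets every cycle other than a loop, and every nontrivial walk from $H$ to $H$ has length at least 3.*

*(c) The special states are $s_1,\dots,s_9$ and $O(\log k)$ terminal states. Apart from loops, the only arrows entering them are single arrows $g\to s_1\to\dots\to s_9$ and $s_9\to v$ for each terminal $v$. The state $g$, called the gate, is ordinary and reachable from $H$. Every walk from $H$ to $g$ that does not revisit $H$ has length $w$.*

*Proof.* **Diagonal entries.** The number $\operatorname{lcm}(1,\dots,6\rho)$ is at most $4^{6\rho}\le\sqrt k$. Choose a multiple $\theta$ of it with $k/(2\rho^{3/2})\le\theta\le k/\rho^{3/2}$.

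List $\theta(\rho+1),\theta(\rho+2),\dots$ for as long as their sum is at most $k$. This gives at most $2\sqrt\rho$ numbers. Let $y_{s_1}\in[0,2\theta\rho]$ be the remainder, and include it in the list.

Next append pairs $\pm\theta(2\rho+1),\pm\theta(2\rho+2),\dots$ for as long as the sum of all squares is at most $k^2$. Each pair contributes at least $2k^2/\rho$, so there are at most $\rho/2$ pairs. The deficit from $k^2$ is even and less than $2(3\theta\rho)^2$. By the four-square theorem it is filled by four more pairs $\pm z$, which we call $y_{s_2},\dots,y_{s_9}$.

The other listed numbers are assigned to the terminal states. There are $r\le J$ of them, and they have the form $y_v=\theta u_v$ with distinct nonzero integers $|u_v|\le3\rho$. Altogether,

$$\sum y_v=k,\qquad \sum y_v^2=k^2,\qquad |y_v|\le\bar y:=3\theta\rho\le6k/\sqrt J .$$

Define

$$Q=\prod_v(1-y_vt),\qquad \frac1Q=\sum_dh_dt^d,\qquad F=1-\frac{1-kt}Q=\sum_df_dt^d .$$

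Pairing opposite factors shows that $h_d\ge0$. The two power sums give $f_0=f_1=f_2=0$.

We claim that all $f_d\ge0$. Start from the series $kt$ and introduce the factors $1-u$ of $Q$ one at a time. Each replaces the current series $F'$ by $(F'-u)/(1-u)$. First take $u=y_vt$ for the unpaired numbers. Each step lowers the coefficient of $t$ by exactly $y_v$, ending at zero. Then take $u=z^2t^2$ for the pairs. Each step lowers the coefficient of $t^2$ by exactly $z^2$, ending at zero. Thus $F'-u$ has nonnegative coefficients at every step, which proves the claim.

As $k\to\infty$, the series $1/Q(\tau/k)$ tends coefficientwise to $e^{\tau+\tau^2/2}$. Hence $F(\tau/k)$ tends to $\int_0^\tau x^2e^{x+x^2/2}dx$. For each fixed $d\ge3$, the ratio $f_d/k^d$ therefore has a positive limit. For $d=3,4,5,6$ the limits are $\frac13,\frac14,\frac15,\frac19$.

On the circle $|t|=x/k$ with $x\bar y/k\le1/2$, we have $|1/Q|\le e^{x+x^2}$. Cauchy's estimate with $x=\sqrt d/12$ gives

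$$h_d\le(14k/\sqrt d)^d\qquad(1\le d\le J).\tag{S2}$$

**The required responses.** Give $s_i$ the depth $e_v=w+i$, and give each terminal state the depth $e_v=w+10$. Let $Q_v$ be the product of the factors $1-y_{v'}t$ along the path from $s_1$ to $v$, inclusive. Put

$$I_v=\frac{t^{e_v}}{Q_v},\qquad Z=\frac1Q-t^w-\sum_vI_v .$$

We claim that

$$Z=P+t^J\sum_v\frac{z_v}{Q_v},\qquad P\in\mathbb Z[t],\quad\deg P<J,\quad z_v\in\mathbb Z,\quad|z_v|\le(8\bar y)^J.\tag{S3}$$

Expand the terminal factors of $1/Q$ in partial fractions. The coefficient of $1/(1-y_vt)$ is

$$\varrho_v=\prod_{v'\ne v}\frac{u_v}{u_v-u_{v'}} .$$

The $u_v$ are distinct integers, so for some $i$ we have $|\varrho_v|\le(3\rho)^{r-1}/(i!\,(r-1-i)!)\le e^{2J}$. Each difference $u_v-u_{v'}$ divides $\theta$, so $\varrho_vy_v^J$ is an integer. Separating the degrees below $J$ gives

$$\frac1Q=\frac{P_*}{Q_{s_9}}+\sum_{v\text{ terminal}}\frac{\varrho_vy_v^Jt^J}{Q_v},\qquad P_*\in\mathbb Z[t],\quad\deg P_*<J.$$

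For any integer polynomial $P_1$ of degree at most $J$, expansion in powers of $t$ gives

$$\frac{P_1}{1-y_vt}=P_2+\frac{zt^J}{1-y_vt},\qquad P_2\in\mathbb Z[t],\quad \deg P_2<J,\quad z\in\mathbb Z.$$

Use the norm $\|\sum a_dt^d\|=\sum|a_d|\bar y^{-d}$. Then $\|P_2+zt^J\|\le(J+1)\|P_1\|$. Apply this identity to the terms of $Z$, first at the terminal states and then at $s_9,\dots,s_1$. There are ten rounds, and all numerators have norm at most $J^{O(1)}e^{2J}\le8^J$. This proves Eq. S3.

With $d_1$ from Lemma 1, put $d_0=d_1+4$ and define

$$R_0=t^{-4}\Big(P-\sum_{d<d_0}h_dt^d\Big),\qquad R_v=z_vt^{J-e_v-4}.$$

These are integer polynomials, because $P$ is the truncation of $Z$ and $w\ge4$. By construction,

$$\sum_{d<d_0}h_dt^d+t^w+\sum_vI_v+t^4\Big(R_0+\sum_vI_vR_v\Big)=\frac1Q.\tag{S4}$$

Their monomials satisfy Eq. S1 with a constant $C_0$ depending only on $w$. For $R_0$, use Eq. S2 and the fact that the coefficient of $t^d$ in $t^w+\sum I_v$ has modulus at most $J^{O(1)}\bar y^{\,d-w}$. For $R_v$, use Eq. S3 and $k^{e_v}\le2^{9(w+10)J}$.

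Lemma 1 now supplies $W,\varphi,o$ and nonnegative integer vectors $\nu_0,\nu_v$ with responses $R_0,R_v$. Add weight at $o$ so that each of these vectors has total $\kappa$.

**The matrix.** The polynomial

$$F^*=1-(1-kt)\sum_{d<d_0}h_dt^d=\sum_{d<d_0}f_dt^d+kh_{d_0-1}t^{d_0}$$

has nonnegative coefficients, and $F^*(1/k)=1$. Define

$$E_1=E_2=\kappa k^2t^3+(k-2\kappa)k^3t^4,\qquad E_0=F^*-2\kappa t\big(E_1+\kappa t(E_2+\kappa t)\big)-t^w .$$

The middle term of $E_0$ has degrees 3 to 6, and its value at $1/k$ is $2\kappa/k\le1/20$. The limits of $f_d/k^d$ show that, for large $k$, all the polynomials

$$E_{i,\xi}=E_i-\varphi(\xi)\,t^3(1-kt)\qquad(i\in\mathbb Z_3,\ \xi\in\Xi)$$

have nonnegative coefficients and order at least 3. Their values at $1/k$ are $1-\kappa/k$ for $i=1,2$, and $1-2\kappa/k-k^{-w}$ for $i=0$.

Take three layers of states $(i,\xi)$. Let $H$ be layer 0, and put $o^*=(0,o)$. Add the gate and the special states, with the arrows in (c) and the loops $y_v$. The other arrows are as follows.

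- Each $(i,\xi)$ sends $W(\xi,\xi')$ arrows to $(i+1,\xi')$. Each state of layer 0 also sends $\nu_0$ to layer 1.
- The remaining arrows of $(i,\xi)$ start a tree whose other inner vertices have $k$ children. Its leaves are identified with $o^*$, and their depths have generating polynomial $E_{i,\xi}$. For $i=0$ there is one more leaf, at depth $w$, identified with $g$. These trees exist by Kraft's equality.
- Each special state $v$ sends $\nu_v$ to layer 0. The gate and the special states send to $o^*$ enough further arrows to make their row sums $k$.

Order the leaves of each tree by depth. Consider a nonroot inner vertex whose leaves all represent $o^*$ and all lie $i$ levels below it. Identify it with a shared state $\Delta_i$, where $\Delta_i$ sends $k$ arrows to $\Delta_{i-1}$ and $\Delta_0=o^*$. Every other nonroot inner vertex lies above the gate or above the last leaf of some depth. There are $O(d_0^2)$ such vertices per tree, and each receives a single arrow.

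The ordinary columns thus have width $O(k\log J+kd_0)=O(k\log\log k)$. Properties (a)–(c) follow.

**The determinant.** Eliminate all states outside the layers. This gives $\det(I-tM)=Q\det(I-N(t))$.

Since rows sum to $k$, the walks that start in a given state of $H$, pass through $g$, and stop on returning to $H$ have generating function

$$E_g=t^w-(1-kt)\Big(t^w+\sum_vI_v\Big).$$

Let $\mathbf 1_i$ be the indicator of layer $i$. Let $\psi_{i,j}$ equal $W^j\varphi$ on layer $i$ and zero elsewhere. By Lemma 1(a) and (b), $W^j\varphi$ vanishes at $o$ for all $j$ and is identically zero for large $j$. The $\mathbf 1_i$ and the nonzero $\psi_{i,j}$ are therefore linearly independent. Their span is invariant under $N=N(t)$:

$$N\mathbf 1_1=2\kappa t\mathbf 1_0,\qquad N\mathbf 1_2=\kappa t\mathbf 1_1,$$

$$N\mathbf 1_0=\kappa t\mathbf 1_2+E_g\mathbf 1_0+\sum_iE_i\mathbf 1_i-t^3(1-kt)\sum_i\psi_{i,0},$$

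$$N\psi_{i,j}=t\psi_{i-1,j+1}+\begin{cases}t\sum_vI_v(\nu_vW^j\varphi)\mathbf 1_0,&i=0,\\ t(\nu_0W^j\varphi)\mathbf 1_0,&i=1,\\0,&i=2.\end{cases}$$

Modulo this span, $N$ acts as $tW$ combined with the cyclic shift of the layers, and this action is nilpotent. On the span, every cycle of the displayed matrix passes through $\mathbf 1_0$. Summing the first returns to $\mathbf 1_0$ gives

$$\det(I-N)=1-(F^*-t^w)-E_g+(1-kt)\,t^4\Big(R_0+\sum_vI_vR_v\Big).$$

By Eq. S4 this equals $(1-kt)/Q$. Hence $\det(I-tM)=1-kt$. ∎

## 3. Expanding a template without creating eigenvalues

**Lemma 3.** *Let $n$ be large. Consider a digraph on at most $n$ elements, divided into classes $X_a$ whose sizes $N_a\ge\sqrt n$ are powers of two. Let $M$ be a nonnegative integer matrix indexed by the classes, with zero diagonal and $M_{ab}\le N_b/2$. Suppose that, whenever $M_{ab}>0$, each element of $X_a$ has arrows to all but a fraction $2^{-16}$ of $X_b$.*

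*Then there is a subdigraph in which every element of $X_a$ has exactly $M_{ab}$ arrows to $X_b$, and whose adjacency matrix is nilpotent modulo the functions constant on classes.*

*Proof.* Put $t_0=256$ and $t_{i+1}=t_i^2$. Let $\ell$ be the first index with $t_\ell\ge(\log n)^2$. Then $\prod_{i\le\ell}t_i\le(\log n)^8$, and this product divides every $N_a$.

We build nested partitions of the classes. Level-0 blocks are single elements. A block of level $i+1$ consists of $t_i$ blocks of level $i$. We only consider pairs of blocks $I\subset X_a$ and $I'\subset X_b$ with $M_{ab}>0$.

A pair at level 0 is *good* if it is an arrow. A level-$i$ block $U'$ is *available* to a larger block $I$ if $(U,U')$ is good for every level-$i$ block $U\subset I$. A pair $(I,I')$ at level $i+1$ is good if fewer than $\sqrt{t_i}$ of the level-$i$ blocks in $I'$ are unavailable to $I$.

We maintain the following property for $i\le\ell$: each level-$i$ block is good with all but a fraction $t_i^{-2}$ of the level-$i$ blocks in each relevant class. It holds at level 0 by hypothesis.

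Group the level-$i$ blocks uniformly at random, independently in each class. For a new block $I$, at most a fraction $1/t_i$ of the level-$i$ blocks in $X_b$ are unavailable. A new pair $(I,I')$ is thus bad with probability at most

$$\binom{t_i}{\sqrt{t_i}}\,t_i^{-\sqrt{t_i}}\le\frac1{(\sqrt{t_i})!}\le t_i^{-5}.$$

Each class has at least $\sqrt n/(\log n)^8$ blocks. For $i<\ell$, bounded differences and a union bound therefore give a grouping in which all bad fractions are at most $t_i^{-4}=t_{i+1}^{-2}$. For $i=\ell$, the probability $1/(\sqrt{t_\ell})!$ is below $n^{-3}$, so we can make all pairs at level $\ell+1$ good. Take the classes themselves as level $\ell+2$.

Define capacities by $c_0=1$ and $c_{i+1}=(t_i-\sqrt{t_i})c_i$. The capacities of the level-$(\ell+1)$ blocks in $X_b$ add up to

$$N_b\prod_{i\le\ell}(1-t_i^{-1/2})\ge N_b/2 .$$

Assign the demand $M_{ab}$ to the pair $(X_a,X_b)$, and distribute demands downward. Given a demand on $(I,I')$ at level $i+1$, split it into nonnegative integers at most $c_i$, one for each available level-$i$ block $U'\subset I'$. Assign that same integer to $(U,U')$ for every level-$i$ block $U\subset I$. Positive demands occur only on good pairs and never exceed their capacities, so the process continues to level 0. There it selects a set of arrows.

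Each element of a block $I$ sends to $I'$ exactly the demand of $(I,I')$. Moreover, all elements of a level-$(i+1)$ block send the same number of arrows to any given level-$i$ block. The adjacency matrix therefore maps functions constant on level-$i$ blocks to functions constant on level-$(i+1)$ blocks. After $\ell+2$ applications, every function is constant on classes. ∎

## 4. Optimal subnetworks of a given dense network

Let $K$ be the digraph on the *phases* $0,\dots,4$ with arrows

$$0\to1\to2\to3\to4\to2,\qquad 2\to0,\qquad3\to0,\qquad4\to0 .$$

It is strongly connected and has no closed walk of length 1 or 2. Let $K_w$ be the digraph whose vertices, called *types*, are the walks in $K$ with $w$ vertices. Its arrows delete the first vertex of a walk and append a new one. The phase of a type is its last vertex.

**Lemma 4.** *For each $\delta>0$ there are $w\ge4$ and $p\in(0,1)$ with the following property. For each $\varepsilon>0$, every large $\delta$-connected, $\delta$-cyclic network contains disjoint sets $V_x$, $x\in K_w$, of size at least $c(\delta,\varepsilon)n$. Whenever $x\to x'$, the density of arrows from any subset of $V_x$ to any subset of $V_{x'}$, both of relative size at least $\varepsilon$, is at least $p$.*

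*Proof.* We first show that any ordered pair of nodes $(u,v)$ is joined by $\Omega(n^{\ell-1})$ walks of some length $\ell\le\ell_0(\delta)$.

Start with the set $S$ of heads of arrows from $u$, which has at least $\delta(n-1)$ nodes. While $S$ omits at least $\delta n/2$ nodes, at least $\delta^2n^2/4$ arrows leave it. Hence at least $\delta^2n/8$ outside nodes each receive $\delta^2n/8$ or more arrows from $S$. Add these nodes to $S$. After $O(\delta^{-2})$ rounds, $S$ omits fewer than $\delta n/2$ nodes, so it sends at least $\delta n/3$ arrows to $v$. Counting walks round by round, and taking the most frequent length each time, proves the assertion.

Choose a closed walk of each length $j=3,\dots,2\ell_0+6$, based at a node $u_j$. Join $u_3$ to each other $u_j$, and back, by walks as above. By $\delta$-cyclicity and the pigeonhole principle, $G$ contains at least $\delta'n^{|\Phi|}$ homomorphic copies of some digraph $\Phi$ of this shape. Here $\Phi$ belongs to a finite list, and both the list and $\delta'>0$ depend only on $\delta$.

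The digraph $\Phi$ is strongly connected. It has closed walks of every length at least 3, the longer ones being obtained by repeating its 3-cycle and its 4-cycle. Its vertex shift is therefore mixing.

Every periodic point in the vertex shift of $K$ has period at least 3. Apply the extension lemma to any code defined on one periodic orbit. It gives a sliding block code from the vertex shift of $K$ to that of $\Phi$. For $w$ at least the window length, this is a homomorphism $K_w\to\Phi$. One $w$ serves for the whole finite list.

Choose $p$ small compared with $\delta'$. Apply the regularity lemma with a parameter $\varepsilon_0$ small compared with $p$ and $5^{-w}\varepsilon$. At most $5pn^2$ arrows lie outside regular pairs of density at least $2p$, so some copy of $\Phi$ avoids them. Thus $K_w$ maps homomorphically to the digraph of dense regular pairs. Splitting each part into $5^w$ nearly equal pieces gives the disjoint sets $V_x$. ∎

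**Proof of Theorem 1.** Let $C\le k\le cn/\log\log n$, where $C$ is large and $c$ is small in terms of $\delta$. We first find an optimal subnetwork with eigenvalue $k$ on a *core* of between $2k/\delta$ and $n/2$ nodes. Take $w,p$ from Lemma 4 and $M$ from Lemma 2.

*Assigning types.* Along a walk of $M$ starting in $H$, define phases as follows. The phase is 0 on $H$, is unchanged by a loop, and otherwise advances along $0,1,2,3,4,2,3,\dots$. By Lemma 2(b), the phases follow arrows of $K$ once loops are ignored.

Replace each state by the pairs consisting of that state and a record of the last $w$ phases, ignoring loops. Keep only the pairs that occur on such walks, and give them the induced arrows and weights. By Lemma 2(c), the gate and each special state have exactly one copy. A closed walk either visits $H$, which determines all its phases, or stays on a special loop. In both cases it has exactly one closed lift. All traces are therefore unchanged.

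Call the new matrix $M$ again. It still has row sums $k$ and determinant $1-kt$, and its width has grown by a factor of at most $5^w$. Every state now has a type, and every arrow other than a loop follows an arrow of $K_w$.

*Placing the special nodes.* We will choose a large integer $s$, and then a small $\varepsilon$ in Lemma 4, both depending only on $\delta$. Set aside half of the set $V_x$ belonging to the type of the gate, and call this half $V'$.

By Lemma 4, all but an $O(\varepsilon)$ fraction of the nodes of any type have arrows to at least a fraction $p$ of each successor set. The corresponding statement holds for arrows arriving from $V'$. We can therefore greedily choose distinct nodes with the first property, of the required types, that realize the arrows $s_1\to\dots\to s_9\to v$. We can also require that $s_1$ receive arrows from at least a fraction $p$ of $V'$.

Delete these $O(\log n)$ special nodes from the sets $V_x$, and call the remaining sets *pools*. The nodes of $V'$ with an arrow to $s_1$ form one more pool, reserved for the gate. The pools satisfy the conclusion of Lemma 4 with $\varepsilon'=3\varepsilon/p$.

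*Forming cells.* Partition each pool at random into *cells*, discarding a bounded remainder. The cell size is $s$ in phase 0, $s'=\lceil p^{-2s}\rceil$ in phase 1, and $s^2$ in the other phases.

Let $I$ and $I'$ be cells in pools joined by an arrow of $K_w$. If $I$ has phase 0, say that it is *linked* to $I'$ when some single node of $I'$ receives arrows from all nodes of $I$. Otherwise, say that it is linked to $I'$ when every node of $I$ has an arrow into $I'$.

Take $\varepsilon'\le p^s$. Up to $o(1)$, the probability that a pair is not linked is at most

$$s\varepsilon'+e^{-p^ss'},\qquad s'\big(\varepsilon'+e^{-ps^2}\big),\qquad s^2\big(\varepsilon'+e^{-ps}\big),$$

for $I$ of phase 0, phase 1, and any other phase, respectively. For the first bound, expose the nodes of $I$ one at a time. Except with probability $\varepsilon'+o(1)$ per node, each retains a fraction $p$ of the current common neighborhood. The other two bounds apply Lemma 4 to individual nodes of $I$. A special node has no arrow into a random cell of a successor pool with probability at most $e^{-ps/2}$.

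Choosing $s$ and then $\varepsilon$ makes all these probabilities less than any prescribed $\eta>0$. By bounded differences, we can fix partitions in which all the corresponding fractions are at most $2\eta$. Discard each cell that is unlinked to more than a fraction $\sqrt\eta$ of some successor pool. A pool has at most three successor pools, so it loses at most a fraction $6\sqrt\eta$ of its cells. For small $\eta$, every remaining cell and every special node is now linked to all but a fraction $2^{-17}$ of the cells in each successor pool.

*Forming classes.* For an ordinary state $a$, let $M_a^*$ be the largest entry in its column. Let $N_a$ be the least power of two that is at least $\max(\sqrt n,\,2M_a^*/\delta)$. Then

$$2k/\delta\le\sum_aN_a=O\big(k\log\log k+\sqrt n\,(\log n)^{O(1)}\big).$$

If $c$ is small, we can choose disjoint random classes $X_a$ of $N_a$ cells from the appropriate pools, using at most $n/2$ nodes together with the special ones. These nodes form the core. With high probability, all unlinked fractions remain at most $2^{-16}$ within every class.

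Apply Lemma 3 to the cells and to the ordinary part of $M$. It gives a binary matrix $\bar B$ on the cells. Keep the following arrows of $G$.

- If $\bar B_{II'}=1$, keep one arrow from each node of $I$ into $I'$. When $I$ has phase 0, let all these arrows end at the same node.
- Keep the arrow to $s_1$ from every node in the class of the gate, and keep the prescribed arrows between special nodes.
- For each special node $v$ and ordinary state $a$, keep any $M_{va}$ arrows from $v$ into the class $X_a$. Enough are available because $M_{va}\le N_a/2$.

Let $B$ be the resulting adjacency matrix plus the diagonal entries $y_v$ at the special nodes. Its rows sum to $k$, so $B=kI-L$ for the Laplacian $L$ of this subnetwork.

*The spectrum of the core.* Regard each special node as both a cell and a class. Let $\mathcal U_1$ be the space of functions constant on cells, and let $\mathcal U_2\subset\mathcal U_1$ be the space of functions constant on classes. Both are invariant under $B$.

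Obtain $B'$ from $B$ by setting to zero the rows of phase 0 and the special rows. It is nilpotent by Lemma 2(b). The rows of $B-B'$ agree within each cell, so $B-B'$ has range in $\mathcal U_1$. Hence $B$ is nilpotent modulo $\mathcal U_1$.

On $\mathcal U_1/\mathcal U_2$, the special rows and columns contribute nothing. There $B$ acts as $\bar B$ does modulo classes, and this action is nilpotent by Lemma 3. On $\mathcal U_2$, the matrix $B$ acts as $M$. Therefore $\det(I-tB)=1-kt$, and the core is optimal by Eq. 3.

*Attaching the other nodes.* Let $S$ be a proper set of nodes containing the core. By $\delta$-connectivity, some node outside $S$ receives at least $\delta|S|\ge2k$ links from $S$. Attach this node, keeping $k-1$, $k$, or $k+1$ of those links, and repeat. As in the growth rule of ref. 1, the Laplacian remains block triangular, and each new node contributes its in-degree as an eigenvalue.

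Finally, write $m=k_0(n-1)+e$ with $0\le e<n-1$. If $e\le(n-1)/2$, use a core with $k=k_0$ and give exactly $e$ outside nodes the in-degree $k_0+1$. Otherwise use a core with $k=k_0+1$ and give exactly $n-1-e$ outside nodes the in-degree $k_0$. All other outside nodes get in-degree $k$. This is possible because at least $n/2$ nodes lie outside the core. The spectrum is (2), and its sum is the number of links $m$. ∎

## 5. Short cycles in optimal networks

Consider an optimal network with eigenvalue $k\ge2$, and write $B=Y+A$ as in Materials and Methods. Put

$$a_j=\frac{\operatorname{tr}A^j}{k^j},\qquad p_j=\sum_i\Big(\frac{y_i}k\Big)^j .$$

The first two traces give $p_1=1$ and $p_2+a_2=1$. Thus $|y_i|\le k$ and $d_i\le2k$.

Let $r$ maximize $|y_r|$, and put $\eta=1-|y_r|/k$. We have $\eta>0$. Otherwise $y_r=k$ and all other $y_i$ vanish. Deleting $r$ would then leave a nonnegative nilpotent matrix with row sums at least $k-1$, which is impossible. Furthermore,

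$$\sum_{i\ne r}y_i^2+\operatorname{tr}A^2\le2\eta k^2,\qquad |p_j|\le1-\eta\quad(j\ge3).$$

Expand $\operatorname{tr}(Y+A)^j=k^j$. A nonzero mixed word with $\ell$ factors $A$ has $2\le\ell<j$. It is a sum over closed walks of length $\ell$, weighted by $j-\ell$ of the values $y_i$ along the walk.

There are at most $\ell d_r(2k)^{\ell-2}$ such walks through $r$. Since $(A^\ell)_{ii}\le(2k)^{\ell-1}$, the Cauchy–Schwarz inequality bounds the contribution of the other walks by

$$k^{j-\ell-1}\sum_{i\ne r}|y_i|(A^\ell)_{ii}\le k^{j-\ell-1}\sqrt{2\eta k^2}\,\sqrt{(2k)^{\ell-1}\operatorname{tr}A^\ell}.$$

Consequently, with an absolute constant $C$,

$$|a_j+p_j-1|\le C^j\Big(\frac{d_r}{k^2}+\sqrt{\frac\eta k}\,\max_{2\le\ell<j}\sqrt{a_\ell}\Big)\qquad(j\ge3).\tag{S5}$$

For large $k$, induction on $j$ gives $a_j\le3$ and

$$|a_j+p_j-1|\le k^{-1/3}\qquad\big(1\le j\le\sqrt{\log k}\big).\tag{S6}$$

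**Proof of Theorem 2.** Fix $j\ge3$, and suppose that $a_j=0$ with $k$ large in terms of $j$.

Assume first that $y_r>0$. Then $d_r=\eta k$, and $\eta\le1-p_\ell\le(\ell+2)\eta$ for $\ell\ge3$. Starting from $a_2\le2\eta$, induction in Eq. S5 gives $a_\ell=O_j(\eta)$ for $\ell\le j$. The error in Eq. S5 is then $O_j(\eta/\sqrt k)$. Hence $a_j\ge\eta/2>0$, a contradiction.

Thus $y_r<0$. For odd $\ell\ge3$,

$$p_\ell\le(1-\eta)\big(1-(1-\eta)^2\big)<\tfrac12,$$

so Eq. S6 gives $a_\ell\ge1/4$ for each fixed odd $\ell$. This rules out odd $j$ for large $k$.

If $j$ is even, Eq. S5 with $a_j=0$ gives $\eta=O_j(1/k+\sqrt{\eta/k})$, so $\eta=O_j(1/k)$. Since $1-p_6\le6\eta$, Eq. S5 also gives $\operatorname{tr}A^6=O_j(k^5)$. On the other hand, $\operatorname{tr}A^3\ge k^3/4$.

Let $N(v,v')$ count the arrows that form a directed triangle with each of $v$ and $v'$. Both $(A^3)_{vv'}$ and $(A^3)_{v'v}$ are at least $N(v,v')$. There are fewer than $kn$ arrows, so two applications of Cauchy–Schwarz give

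$$\operatorname{tr}A^6\ge\sum_{v,v'}N(v,v')^2\ge\frac1{n^2}\Big(\sum_{u\to u'}(A^2)_{u'u}^2\Big)^2\ge\frac{(\operatorname{tr}A^3)^4}{k^2n^4}.$$

Hence $k^5=O_j(n^4)$. The absence of closed walks of length $j$ passes to subnetworks, so the theorem follows. ∎

## 6. Upper bound for networks with one-way connections between blocks

**Proof of Theorem 3.** Let $A$ be an optimal spanning subnetwork with eigenvalue $k$, and put $\omega=n/k$. We may assume that $\omega\le\log\log n$. There are no reciprocal links, so $p_2=1$. Also $\|A/k\|_2^2\le\omega$. Define

$$D_A(\tau)=\det(I-\tau A/k),\qquad D_Y(\tau)=\det(I-\tau Y/k),\qquad R=(\log k)^{1/8}.$$

As formal power series,

$$\log\frac{D_AD_Y}{1-\tau}=-\sum_{j\ge1}(a_j+p_j-1)\frac{\tau^j}j .$$

By Eq. S6, the coefficients of $D_AD_Y-(1-\tau)$ up to degree $\sqrt{\log k}$ have modulus at most $2k^{-1/3}$. The determinant bound gives

$$|D_AD_Y|\le\exp\big(|\tau|+(\omega+1)|\tau|^2/2\big).$$

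Apply Cauchy's estimate on $|\tau|=2R$ to the higher coefficients. Since $\omega R^2=o(\sqrt{\log k})$, we obtain

$$D_A(\tau)D_Y(\tau)=1-\tau+o(1)\qquad\text{uniformly for }|\tau|\le R.\tag{S7}$$

By Rouché's theorem, the product has exactly one zero in this disk.

Every node other than $r$ has $y_i\le k/\sqrt2$. Deleting $r$ from $A$ therefore leaves row sums at least $k/4$. So $A$ has a real eigenvalue at least $k/4$, and the zero belongs to $D_A$. It follows that $D_Y$ has no zero in the disk, that is, $|y_i|\le k/R$ for all $i$.

Let $3\le x\le R/10$. From $p_1=p_2=1$ and the inequality $\log(1-u)\le-u-u^2/3$ for $|u|\le1/10$, we get $0<D_Y(x)\le e^{-x^2/3}$. Eq. S7 then gives

$$\log|D_A(x)|\ge x^2/3.\tag{S8}$$

We now bound the same quantity from above. Take a singular value decomposition of each of the at most $b^2$ blocks of $A/k$. Let $s$ run over all the resulting singular values, so that $\sum s^2\le\omega$. Write $A/k=X_1+X_2$, where $X_2$ collects the components with $s\le1/(2b^2x)$. Then $\|xX_2\|\le1/2$.

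The matrix $X_2$ has zero diagonal blocks, and of any two opposite blocks at least one is zero. Hence $\operatorname{tr}X_2=\operatorname{tr}X_2^2=0$. The series for the logarithm gives

$$\log|\det(I-xX_2)|\le Cx^3\|X_2\|_3^3 .$$

The remaining factor of $D_A(x)$ is $\det\big(I-xX_1(I-xX_2)^{-1}\big)$, whose modulus is at most $e^{2x\|X_1\|_1}$. Combining these bounds with Eq. S8 yields

$$x^2\le C(b)\sum_s\min\{xs,(xs)^3\}\qquad(3\le x\le R/10).$$

Divide by $x^3$ and integrate over this interval. Since $\int_0^\infty\min\{xs,(xs)^3\}\,x^{-3}dx=2s^2$, we find

$$\log(R/30)\le2C(b)\,\omega .$$

The left side has order $\log\log n$, so $k=n/\omega=O_b(n/\log\log n)$. ∎
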